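\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The block Gauss-Radau error bound under rank deficiency and rounding errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meurant and Tich\'y proved that a block Gauss-Radau rule bounds the error of the block conjugate gradient algorithm from above. They assumed exact arithmetic and residual blocks that have full rank until they vanish. We remove these assumptions for Dubrulle's variant of the algorithm. In exact arithmetic the bound holds at every iteration, whatever the ranks are, although even consecutive residuals may fail to be orthogonal. In floating point arithmetic it holds up to a term of first order in the unit roundoff, provided that the prescribed node lies below the smallest eigenvalue by a margin of the same order. No reorthogonalization is needed, and the rounding errors of the Gauss-Radau recurrence are included. Both results follow from an upper bound on the whole matrix $A^{-1}$, whose proof uses no orthogonality between different blocks.
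\end{abstract}

\section{Introduction}

Let $A$ be real, symmetric and positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$. O'Leary's block conjugate gradient (BCG) algorithm \cite{OL} treats all $m\le n$ columns of
\[
AX=B
\]
together. The squared $A$-norms of the errors of an iterate $X_k$ are the diagonal entries of
\[
\mathfrak E_k=(X-X_k)^TA(X-X_k).
\]

G.~Meurant and P.~Tich\'y \cite{MT} estimate $\mathfrak E_k$ by an inexpensive matrix $\Theta_k^{(\mu)}$, which comes from a block Gauss-Radau rule with a node $0<\mu<\lambda_1$. Their main theorem \cite[section~7]{MT} concerns exact arithmetic. It shows that $\Theta_k^{(\mu)}-\mathfrak E_k$ is positive definite for $k<\ell$ if the residuals $R_0,\dots,R_{\ell-1}$ have full column rank and $R_\ell=0$. They observe, without proof, that the bound survives in computations until the error stagnates. They also propose to use it in A.~Dubrulle's algorithm DR-BCG \cite{Du,TMS}, which is designed for rank deficient residuals. Their theorem does not cover that case.

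In this paper we prove the bound for DR-BCG without these hypotheses. In exact arithmetic we obtain $\mathfrak E_k\preceq(\mu/\lambda_1)\Theta_k^{(\mu)}$ for all $k$, all ranks and all $0<\mu\le\lambda_1$ (Theorem~\ref{t-exact}). In floating point arithmetic with unit roundoff $u$, the computed quantities satisfy, for each column,
\[
\|x^{(i)}-x_k^{(i)}\|_A\le(\Theta_k^{(\mu)})_{i,i}^{1/2}+26k\varepsilon\chi_i
\]
whenever $k\varepsilon\le1/80$ and $0<\mu\le(1-40k\varepsilon)\lambda_1$ (Theorem~\ref{t-fp}). Here $\chi_i$ is the largest $A$-norm of the $i$th solution and its iterates. Up to a factor depending on $n$, the number $\varepsilon$ is $u\kappa^2$ in general and $u\kappa$ for $m=1$. Nothing depends on how close the residuals are to rank deficiency.

\smallskip

Let us compare with earlier work. J.~Zimmerling, V.~Druskin and V.~Simoncini \cite{ZDS} proved two-sided block Gauss and Gauss-Radau bounds, also for exact arithmetic and full rank. For $m=1$, the effect of rounding errors on quadrature estimates was studied in \cite{GS}, on the Gauss lower bound in \cite{ST}, and further in \cite[Chapter~7]{book}. A separate study of DR-BCG is announced in \cite{MT}, and we claim no priority for the absence of breakdown in exact arithmetic.

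A.~Greenbaum \cite{Gr} interpreted finite precision Lanczos computations as exact computations with a larger matrix. T.~Chen \cite{Ch}, building on C.C.~Paige \cite{Pa}, obtained such a model with a backward error of first order in $u$ by working with several copies of $\mathbb R^n$. Models for the block Lanczos algorithm are given in \cite{SiT,Si}. These models concern the three-term recurrence, whose analysis starts from the near orthogonality of consecutive vectors or blocks. In DR-BCG this property can fail completely, even without rounding errors. We share with \cite{Ch} the idea of using many copies of $\mathbb R^n$, but we construct no model problem. Instead we carry an inequality from one iteration to the next. The Gauss-Radau matrix enters it as a storage function in the sense of J.C.~Willems \cite{Wi}.

\smallskip

Section~\ref{s-alg} gives a form of the Gauss-Radau recurrence that makes sense for every rank. Inexact steps are defined in section~\ref{s-local}, and the inequality that they preserve is the subject of section~\ref{s-inv}. The upper bounds follow in section~\ref{s-bound}. Section~\ref{s-fp} contains the rounding error analysis, and section~\ref{s-ex} gives an example.

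\smallskip

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_M^2=v^TMv$. The relation $M\preceq M'$ means that $M'-M$ is positive semidefinite. Bold letters are sequences of vectors, and calligraphic letters are operators on sequences.

\section{The DR-BCG algorithm and the Gauss-Radau recurrence}
\label{s-alg}

DR-BCG starts from a QR factorization $B-AX_0=Q_0\Phi_0$ and from $S_0=Q_0$. For $k=1,2,\dots$ it computes
\begin{equation}\label{e-alg}
\begin{aligned}
\Pi_{k-1}&=(S_{k-1}^TAS_{k-1})^{-1},\\
X_k&=X_{k-1}+S_{k-1}\Pi_{k-1}\Phi_{k-1},\\
Q_k\Psi_k&=Q_{k-1}-AS_{k-1}\Pi_{k-1}\qquad\text{(QR factorization)},\\
S_k&=Q_k+S_{k-1}\Psi_k^T,\\
\Phi_k&=\Psi_k\Phi_{k-1}.
\end{aligned}
\end{equation}
Each $Q_k$ has $m$ orthonormal columns. If $\Phi_0$ or $\Psi_k$ is singular, the factorization does not determine the range of its orthonormal factor, and we allow every choice. In exact arithmetic, $R_k=B-AX_k=Q_k\Phi_k$.

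Given $\mu>0$, we add the recurrence $\Lambda_0=I$,
\begin{equation}\label{e-Lam}
\Omega_k=\Lambda_{k-1}-\mu\Pi_{k-1}+\Psi_k^T\Psi_k,\qquad
\Lambda_k=I-\Psi_k\Omega_k^{\dagger}\Psi_k^T,
\end{equation}
and we set
\begin{equation}\label{e-Theta}
\Theta_k=\Phi_k^T\Pi_k\Phi_k,\qquad
\Theta_k^{(\mu)}=\mu^{-1}\Phi_k^T\Lambda_k\Phi_k .
\end{equation}
The pseudoinverse in \eqref{e-Lam} will turn out to be an inverse when $\mu<\lambda_1$. If $\Lambda_{k-1}\succeq\mu\Pi_{k-1}$, then completing the square gives
\begin{equation}\label{e-min}
z^T\Lambda_kz=\min_s q_k(s,z),\qquad
q_k(s,z)=s^T(\Lambda_{k-1}-\mu\Pi_{k-1})s+\|z-\Psi_ks\|^2 .
\end{equation}

Suppose that $\mu<\lambda_1$ and that $R_0,\dots,R_{k-1}$ have full column rank. Then $X_k$ and $\Theta_{k-1}$ are the iterate and the Gauss estimate of BCG \cite[section~8]{MT}. Put $D=\Theta_{k-1}^{(\mu)}-\Theta_{k-1}$. The substitution $z=\Phi_k\alpha$, $s=\Phi_{k-1}\beta$ in \eqref{e-min} yields
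\[
\alpha^T\Theta_k^{(\mu)}\alpha=\min_\beta\bigl[\beta^TD\beta+\mu^{-1}\|R_k(\alpha-\beta)\|^2\bigr],
\]
that is, $\Theta_k^{(\mu)}=R_k^TR_k(\mu D+R_k^TR_k)^{-1}D$. This is the recurrence of \cite[section~7]{MT}, with the same initial value. Thus \eqref{e-Theta} extends the estimate of that paper to arbitrary ranks.

\section{How to measure the local errors}
\label{s-local}

When we discuss a single step, we write $Q,S,\Lambda,\Pi$ for the matrices with index $k-1$, and $Q_+,S_+,\Lambda_+,\Psi,\Omega,q$ for the objects with index $k$. We no longer assume \eqref{e-alg} or \eqref{e-Lam}. We require that $Q$ and $Q_+$ have orthonormal columns, that $\Lambda$ and $\Lambda_+$ be symmetric, and that $\Pi$ be symmetric positive definite. The definitions of $\Omega$ and $q$ are kept. Let
\[
W=Q-Q_+\Psi,\quad E=I-S^TW,\quad F=S_+-Q_+-S\Psi^T,\quad G=W-AS\Pi .
\]

\begin{definition}
The step has accuracy $\varepsilon\ge0$ if
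\begin{equation}\label{e-a}
\|E\Pi^{-1/2}\|\le\varepsilon\sqrt{\lambda_1},\qquad
\|F\|\le\varepsilon/\sqrt\kappa,\qquad
\|A^{-1/2}G\Pi^{-1/2}\|\le\varepsilon,
\end{equation}
and if, for some quadratic form $h$ and all $s,z$,
\begin{equation}\label{e-b}
\begin{gathered}
\Lambda_+\preceq I,\qquad z^T\Lambda_+z=\min_s\,[q(s,z)+h(s,z)],\\
|h(s,z)|\le\varepsilon\lambda_1\bigl(\|s\|_\Pi^2+\|z\|^2/\lambda_n\bigr).
\end{gathered}
\end{equation}
\end{definition}

For an exact step, $E$, $F$ and $G$ vanish. The definition does not require $Q^TQ_+$, $S^TAS_+$ or
\[
N=S^TQ-I
\]
to be small. All we shall need to know about $N$ is the following identity.

\begin{lemma}\label{l-N}
With $N_+=S_+^TQ_+-I$, we have $N_+\Psi=\Psi(N+E)+F^TQ_+\Psi$.
\end{lemma}

\begin{proof}
The definition of $F$ gives $N_+=\Psi S^TQ_++F^TQ_+$. Moreover, $S^TQ_+\Psi=S^T(Q-W)=N+E$.
\end{proof}

\section{An invariant of the iteration}
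\label{s-inv}

Let $\mathbb H$ be the space of square summable sequences $\mathbf v=(v_0,v_1,\dots)$ in $\mathbb R^n$, with the two equivalent norms
\[
\|\mathbf v\|^2=\sum_{t\ge0}\|v_t\|^2,\qquad |\mathbf v|^2=\sum_{t\ge0}\|v_t\|_{A^{-1}}^2 .
\]
The index $t$ is unrelated to the iteration number. On product spaces, $\|\cdot\|^2$ is the sum of the squared norms. We shall use several times that
\begin{equation}\label{e-diff}
\|(a_0,a_1-a_0,a_2-a_1,\dots)\|\le2\|(a_0,a_1,\dots)\| .
\end{equation}

For $n\times m$ matrices $V$ and $U$, define
\[
\mathcal T_{V,U}\mathbf v=\bigl(v_t+VU^T(v_{t+1}-v_t)\bigr)_{t\ge0},\qquad
\mathcal M_{V,U}\mathbf v=(U^Tv_0,\ \mathcal T_{V,U}\mathbf v).
\]
For $s\in\mathbb R^m$, define also
\begin{equation}\label{e-X}
\mathcal X_{V,U}(s,\mathbf v)=(v_t+Va_t)_{t\ge0},\quad
a_t=b_{t-1}-b_t,\quad b_{-1}=s,\quad b_t=U^Tv_t .
\end{equation}
Suppose that $Q$ has orthonormal columns. Then $\mathcal X_{Q,Q}$ keeps the components $(I-QQ^T)v_t$ and replaces $(Q^Tv_0,Q^Tv_1,\dots)$ by $(s,Q^Tv_0,\dots)$. Hence it is an isometry of $\mathbb R^m\times\mathbb H$ onto $\mathbb H$ for the norm $\|\cdot\|$. Its inverse is $\mathcal M_{Q,Q}$.

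We abbreviate $\mathcal T=\mathcal T_{Q,S}$ and $\mathcal M=\mathcal M_{Q,S}$, and we write $\mathcal T_+,\mathcal M_+$ for the pair $Q_+,S_+$.

\begin{definition}
Let $0\le\delta\le1/4$. The triple $(Q,S,\Lambda)$ has property $P(\delta)$ if $\Lambda\preceq I$, if $\mathcal M$ is a bijection of $\mathbb H$ onto $\mathbb R^m\times\mathbb H$, and if for all $\mathbf v\in\mathbb H$
\begin{align}
(1-\delta)^2\lambda_1|\mathbf v|^2&\le v_0^TS\Lambda S^Tv_0+\|\mathcal T\mathbf v\|^2,\label{e-P1}\\
\|\mathcal M\mathbf v\|&\le(1+2\delta)\sqrt{\lambda_n}\,|\mathbf v| .\label{e-P2}
\end{align}
\end{definition}

The initial triple $(Q_0,Q_0,I)$ has property $P(0)$, because $\mathcal M_{Q_0,Q_0}$ is an isometric bijection. We first show what the property says about matrices.

\begin{lemma}\label{l-cons}
Let $(Q,S,\Lambda)$ have property $P(\delta)$, and let $\nu=(1-\delta)^2\lambda_1$. Then
\begin{gather}
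\nu I\preceq S^TAS\preceq(1+2\delta)^2\lambda_nI,\qquad
\Lambda\succeq\nu(S^TAS)^{-1},\label{e-c1}\\
\nu A^{-1}\preceq S\Lambda S^T+I-QQ^T .\label{e-c2}
\end{gather}
\end{lemma}

\begin{proof}
Since $\mathcal M$ is onto, so is $S^T$. Hence $S^TAS$ is positive definite and $S(S^TAS)^{-1}S^T\preceq A^{-1}$. For $\mathbf v=\mathcal M^{-1}(z,0)$, inequality \eqref{e-P1} gives
\[
z^T\Lambda z\ge\nu\|v_0\|_{A^{-1}}^2\ge\nu\,z^T(S^TAS)^{-1}z .
\]
As $\Lambda\preceq I$, this also shows that $S^TAS\succeq\nu I$. The upper bound on $S^TAS$ follows from \eqref{e-P2} with $\mathbf v=(v_0,0,0,\dots)$.

Now take any $v_0\in\mathbb R^n$ and complete it by
\[
(v_1,v_2,\dots)=\mathcal M^{-1}(S^Tv_0-Q^Tv_0,\ 0).
\]
Then $\mathcal T\mathbf v=((I-QQ^T)v_0,0,0,\dots)$, and \eqref{e-P1} implies \eqref{e-c2}.
\end{proof}

\smallskip

To pass to the next iteration we use $\mathcal X_{W,S}$ as a change of variables. In the rest of this section, $a_t$ and $b_t$ are given by \eqref{e-X} with $U=S$, and $\mathbb R^m\times\mathbb H$, as the domain of $\mathcal X_{W,S}$, carries the norm
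\[
\rho=\rho(s,\mathbf v)=\bigl(\|s\|_\Pi^2+|\mathbf v|^2\bigr)^{1/2}.
\]

\begin{lemma}\label{l-X}
Assume property $P(\delta)$ and \eqref{e-a}, with $\varepsilon\le1/80$. Then $\mathcal X_{W,S}$ is a bijection, and
\[
(1-11\varepsilon)\rho\le|\mathcal X_{W,S}(s,\mathbf v)|\le(1+11\varepsilon)\rho,\qquad
\Bigl(\sum_t\|a_t\|_\Pi^2\Bigr)^{1/2}\le2(1+2\varepsilon)\rho .
\]
\end{lemma}

\begin{proof}
Let $U=A^{1/2}S\Pi^{1/2}$ and $V=A^{-1/2}W\Pi^{-1/2}$. The bound on $G$ says that $\|V-U\|\le\varepsilon$. With $\Gamma=S^TAS$ we have $U=\widetilde UK$, where $\widetilde U=A^{1/2}S\Gamma^{-1/2}$ has orthonormal columns and $K=\Gamma^{1/2}\Pi^{1/2}$. From $S^TW=I-E$ we get
\[
K^{-T}-K=\widetilde U^T(V-U)+\Gamma^{-1/2}E\Pi^{-1/2}.
\]
By \eqref{e-c1}, $\Gamma\succeq\frac9{16}\lambda_1I$, so $\|K^{-T}-K\|\le7\varepsilon/3$. Every singular value $\sigma$ of $K$ thus satisfies $|\sigma-\sigma^{-1}|\le7\varepsilon/3$. In particular $\sigma\le2$, and
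\[
|\sigma-1|=\frac{\sigma}{\sigma+1}\,|\sigma-\sigma^{-1}|\le2\varepsilon .
\]
The orthonormal polar factor $U_0$ of $U$ therefore satisfies $\|U-U_0\|\le2\varepsilon$ and $\|V-U_0\|\le3\varepsilon$.

Put $\hat s=\Pi^{1/2}s$ and $\hat v_t=A^{-1/2}v_t$, so that $\|(\hat s,\hat{\mathbf v})\|=\rho$. Multiplying each entry of $\mathcal X_{W,S}(s,\mathbf v)$ by $A^{-1/2}$ gives $\mathcal X_{V,U}(\hat s,\hat{\mathbf v})$, whose differences in \eqref{e-X} are $\hat a_t=\Pi^{1/2}a_t$. Let $a_t^0$ be the differences for $\mathcal X_{U_0,U_0}(\hat s,\hat{\mathbf v})$. By \eqref{e-diff},
\[
\|\hat{\mathbf a}\|\le2(1+2\varepsilon)\rho,\qquad \|\hat{\mathbf a}-\mathbf a^0\|\le4\varepsilon\rho .
\]
The entries of $(\mathcal X_{V,U}-\mathcal X_{U_0,U_0})(\hat s,\hat{\mathbf v})$ are $(V-U_0)\hat a_t+U_0(\hat a_t-a_t^0)$. Hence
\[
\|\mathcal X_{V,U}-\mathcal X_{U_0,U_0}\|\le6\varepsilon(1+2\varepsilon)+4\varepsilon\le11\varepsilon<1 .
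\]
Since $\mathcal X_{U_0,U_0}$ is an isometric bijection, the claims follow from the triangle inequality and a Neumann series.
\end{proof}

\smallskip

The next result is the central step of the paper.

\begin{proposition}\label{p-step}
Let $(Q,S,\Lambda)$ have property $P(\delta)$. Assume \eqref{e-a} and $\delta+20\varepsilon\le1/4$, and put $\nu_+=(1-\delta-20\varepsilon)^2\lambda_1$. Then
\begin{equation}\label{e-s1}
\Lambda\succeq(\nu_++3\varepsilon\lambda_1)\Pi,\qquad \Psi^T\Psi\preceq\tfrac94\lambda_n\Pi .
\end{equation}
If moreover $0<\mu\le\nu_+$ and \eqref{e-b} holds, then $(Q_+,S_+,\Lambda_+)$ has property $P(\delta+20\varepsilon)$, and
\begin{equation}\label{e-s2}
\|\Psi s\|_{\Lambda_+}\le(1+3\varepsilon)\|s\|_\Lambda\quad\text{for all } s .
\end{equation}
\end{proposition}

\begin{proof}
We compare two maps from $\mathbb R^m\times\mathbb H$ to $\mathbb R^m\times\mathbb R^m\times\mathbb H$,
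\[
\mathcal K_0=(I\oplus\mathcal M_{Q_+,Q_+})\,\mathcal M\,\mathcal X_{W,S},\qquad
\mathcal K(s,\mathbf v)=(s,\ S_+^Tv_0-\Psi s,\ \mathcal T_+\mathbf v).
\]
Let $\mathbf w=\mathcal X_{W,S}(s,\mathbf v)$. Then $S^Tw_t=b_t+(I-E)a_t=b_{t-1}-Ea_t$. With $y_t=v_t+(W-Q)a_t=v_t-Q_+\Psi a_t$, this gives
\begin{equation}\label{e-half1}
\mathcal M\mathbf w=(s,\mathbf y)-\bigl(Ea_0,\ (QE(a_{t+1}-a_t))_{t\ge0}\bigr).
\end{equation}
Next let $z_t=Q_+^Tv_t+\Psi b_t=(S_+-F)^Tv_t$. Then $Q_+^Ty_t=z_t-\Psi b_{t-1}$, and so $Q_+^T(y_{t+1}-y_t)=z_{t+1}-z_t+\Psi a_t$. Therefore
\begin{equation}\label{e-half2}
\begin{aligned}
\mathcal M_{Q_+,Q_+}\mathbf y
&=\bigl(z_0-\Psi s,\ (v_t+Q_+(z_{t+1}-z_t))_{t\ge0}\bigr)\\
&=(S_+^Tv_0-\Psi s,\ \mathcal T_+\mathbf v)-\bigl(F^Tv_0,\ (Q_+F^T(v_{t+1}-v_t))_{t\ge0}\bigr).
\end{aligned}
\end{equation}
By \eqref{e-a}, \eqref{e-diff} and Lemma~\ref{l-X}, the last term of \eqref{e-half1} has norm at most $4(1+2\varepsilon)\varepsilon\sqrt{\lambda_1}\rho$. The last term of \eqref{e-half2} has norm at most $2\|F\|\,\|\mathbf v\|\le2\varepsilon\sqrt{\lambda_1}\rho$. Hence
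\begin{equation}\label{e-KK}
\|(\mathcal K-\mathcal K_0)(s,\mathbf v)\|\le7\varepsilon\sqrt{\lambda_1}\,\rho .
\end{equation}

Define $\|(s,z,\mathbf y)\|_*^2=\|s\|_\Lambda^2+\|z\|^2+\|\mathbf y\|^2$. This is a norm by \eqref{e-c1}, and $\|\cdot\|_*\le\|\cdot\|$ because $\Lambda\preceq I$. Recall that $\mathcal M_{Q_+,Q_+}$ is an isometric bijection. Property $P(\delta)$ and Lemma~\ref{l-X} then show that $\mathcal K_0$ is a bijection with
\[
(1-\delta-11\varepsilon)\sqrt{\lambda_1}\,\rho\le\|\mathcal K_0(s,\mathbf v)\|_*
\le\|\mathcal K_0(s,\mathbf v)\|\le(1+2\delta)(1+11\varepsilon)\sqrt{\lambda_n}\,\rho .
\]
Since $7\varepsilon<1-\delta-11\varepsilon$, estimate \eqref{e-KK} and a Neumann series show that $\mathcal K$ is a bijection. Its first component is $s$, so $\mathcal M_+$ is a bijection too.

We have $(1-\delta-18\varepsilon)^2\lambda_1\ge\nu_++3\varepsilon\lambda_1$, because $1-\delta-20\varepsilon\ge3/4$. The triangle inequality and \eqref{e-KK} now give
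\begin{gather}
(\nu_++3\varepsilon\lambda_1)\rho^2\le\|s\|_\Lambda^2+\|S_+^Tv_0-\Psi s\|^2+\|\mathcal T_+\mathbf v\|^2,\label{e-low}\\
\|\mathcal K(s,\mathbf v)\|\le(1+2\delta+24\varepsilon)\sqrt{\lambda_n}\,\rho\le\tfrac32\sqrt{\lambda_n}\,\rho .\label{e-up}
\end{gather}
We obtain \eqref{e-s1} by taking $\mathbf v=\mathcal M_+^{-1}(\Psi s,0)$ in \eqref{e-low} and $\mathbf v=0$ in \eqref{e-up}. Taking $s=0$ in \eqref{e-up} proves \eqref{e-P2} for the new triple.

Assume now \eqref{e-b} and $\mu\le\nu_+$. Given $\mathbf v$, let $z=S_+^Tv_0$, and let $s$ attain the minimum in \eqref{e-b}. We have just seen that $\|z\|^2\le\frac94\lambda_n|\mathbf v|^2$. Hence $|h(s,z)|\le\frac94\varepsilon\lambda_1\rho^2$, and \eqref{e-low} yields
\[
z^T\Lambda_+z+\|\mathcal T_+\mathbf v\|^2\ge\nu_+\rho^2-\mu\|s\|_\Pi^2\ge\nu_+|\mathbf v|^2 .
\]
This is \eqref{e-P1} for the new triple. Finally, \eqref{e-b}, \eqref{e-s1} and $\nu_+\ge\frac9{16}\lambda_1$ give, for every $s$,
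\[
\|\Psi s\|_{\Lambda_+}^2\le q(s,\Psi s)+h(s,\Psi s)
\le\|s\|_\Lambda^2+\tfrac{13}4\varepsilon\lambda_1\|s\|_\Pi^2\le(1+6\varepsilon)\|s\|_\Lambda^2,
\]
which implies \eqref{e-s2}.
\end{proof}

\section{The block Gauss-Radau bound}
\label{s-bound}

We can now state the general result.

\begin{theorem}\label{t-main}
Let $S_0=Q_0$ and $\Lambda_0=I$, and let step $j$ have accuracy $\varepsilon_j$ for $j=1,\dots,k$. Assume that
\[
\delta_k=20(\varepsilon_1+\dots+\varepsilon_k)\le\tfrac14,\qquad 0<\mu\le\nu_k=(1-\delta_k)^2\lambda_1 .
\]
Then $S_k^TAS_k\succeq\nu_kI$, the matrix $\Lambda_k$ is positive definite, and
\begin{equation}\label{e-main}
\nu_kA^{-1}\preceq S_k\Lambda_kS_k^T+I-Q_kQ_k^T .
\end{equation}
\end{theorem}

\begin{proof}
We have $\mu\le\nu_k\le\nu_j$ for $j\le k$. By Proposition~\ref{p-step} and induction, $(Q_j,S_j,\Lambda_j)$ has property $P(\delta_j)$. It remains to apply Lemma~\ref{l-cons}.
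\end{proof}

\smallskip

Since $\mathfrak E_k=R_k^TA^{-1}R_k$ for the true residual $R_k=B-AX_k$, inequality \eqref{e-main} bounds the error of any iterate, even one that has stagnated. For exact steps it takes the following form.

\begin{theorem}\label{t-exact}
Let $0<\mu\le\lambda_1$. In exact arithmetic, for all $B$ and $X_0$ and every choice of the QR factorizations, the recurrences \eqref{e-alg} and \eqref{e-Lam} are defined for all $k$, and
\begin{equation}\label{e-exact}
\Theta_k\preceq\mathfrak E_k\preceq\frac{\mu}{\lambda_1}\,\Theta_k^{(\mu)} .
\end{equation}
The matrices $B_j^{(\mu)}=\Theta_{j-1}^{(\mu)}-\Theta_{j-1}-\Theta_j^{(\mu)}$ are positive semidefinite, and for $\ell>k$
\begin{equation}\label{e-tele}
\Theta_k^{(\mu)}-\mathfrak E_k=\sum_{j=k+1}^{\ell}B_j^{(\mu)}+\bigl(\Theta_\ell^{(\mu)}-\mathfrak E_\ell\bigr).
\end{equation}
If $\mu<\lambda_1$, then $\Theta_k^{(\mu)}-\mathfrak E_k$ and $B_{k+1}^{(\mu)}$ have the same null space as $R_k$.
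\end{theorem}

\begin{proof}
Suppose that the triple with index $k-1$ has property $P(0)$. Then $\Pi_{k-1}$ exists by \eqref{e-c1}, and \eqref{e-a} holds with $\varepsilon=0$. By \eqref{e-s1},
\begin{equation}\label{e-pos}
\Lambda_{k-1}-\mu\Pi_{k-1}\succeq(\lambda_1-\mu)\Pi_{k-1}\succeq0 .
\end{equation}
Hence \eqref{e-min} is valid, and it gives \eqref{e-b} with $h=0$. By Proposition~\ref{p-step}, all steps are defined and have accuracy $0$.

Lemma~\ref{l-N} gives $N_k\Phi_k=\Psi_kN_{k-1}\Phi_{k-1}$, and $N_0=0$. Thus $N_k\Phi_k=0$, that is, $S_k^TR_k=\Phi_k$. Multiplying \eqref{e-main} by $R_k=Q_k\Phi_k$ on the right and by $R_k^T$ on the left proves the upper bound in \eqref{e-exact}. Expanding $R_{k+1}^TA^{-1}R_{k+1}$ with $R_{k+1}=R_k-AS_k\Pi_k\Phi_k$ gives $\mathfrak E_{k+1}=\mathfrak E_k-\Theta_k$. This proves the lower bound and \eqref{e-tele}.

For $s=\Phi_{j-1}\alpha$ we have
\[
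\mu\,\alpha^TB_j^{(\mu)}\alpha=q_j(s,\Psi_js)-\min_{s'}q_j(s',\Psi_js)\ge0 .
\]
Let $\mu<\lambda_1$. The gradient of $q_j(\cdot,\Psi_js)$ at $s$ is $2(\Lambda_{j-1}-\mu\Pi_{j-1})s$. By \eqref{e-pos}, the last inequality is therefore strict exactly when $s\ne0$, that is, when $R_{j-1}\alpha\ne0$. Finally, $\Theta_k^{(\mu)}-\mathfrak E_k$ vanishes on the null space of $R_k$ and dominates $(\lambda_1/\mu-1)R_k^TA^{-1}R_k$.
\end{proof}

\smallskip

The main theorem of \cite{MT} is the full rank case of Theorem~\ref{t-exact}. None of the proofs above uses that $Q$ and $Q_+$ have the same number of columns. Both theorems therefore remain true if the block size is reduced by deflation, or enlarged, with rectangular $\Psi_k$.

\section{Finite precision arithmetic}
\label{s-fp}

We assume the standard model of floating point arithmetic without underflow or overflow, and floating point data $A$, $B$, $X_0$, $\mu$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $n$, and $O(b)$ for a quantity of norm $\lesssim b$.

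We use the following facts from \cite[Chapters 3, 8, 10 and 19]{Hi}. They hold when $u$ is small enough in terms of $n$.
\begin{itemize}
\item A sum has relative error $O(u)$, and a product $MM'$ has error $O(u\|M\|\|M'\|)$.
\item A computed solution $x$ of a triangular system $Lx=b$ satisfies $(L+O(u\|L\|))x=b$.
\item The Cholesky factorization of a symmetric matrix $M\ne0$ succeeds if $\lambda_{\min}(M)\ge cu\|M\|$ for a suitable $c=c(n)$. Then $LL^T=M+O(u\|M\|)$.
\item The Householder QR factors $\widehat Q,\Psi$ of a matrix $M$ of any rank satisfy $\widehat Q^T\widehat Q=I+O(u)$ and $\widehat Q\Psi e_i=Me_i+O(u\|Me_i\|)$ for each column.
\end{itemize}

The implementation is the natural one. We use Householder QR. We compute $Z=\mathrm{fl}(AS)$ and the Cholesky factor $C$ of the symmetric matrix given by one triangle of $\mathrm{fl}(S^TZ)$. We define $\Delta=CC^T$ and $\Pi=\Delta^{-1}$. The matrices $Z\Pi$, $\Pi\Phi$ and $\Pi$ are obtained by triangular solves. In \eqref{e-Lam} we compute the Cholesky factor $L$ of $\mathrm{fl}(\Omega)$, again from one triangle, and $J=\mathrm{fl}(L^{-1}\Psi^T)$. We define $\Lambda_+=I-J^TJ$, and we charge the error of forming this matrix to the next step.

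Below, $X_j,S_j,\Psi_j,\Phi_j$ are the computed matrices, $Q_j$ is the orthonormal polar factor of the computed $\widehat Q_j$, and $\Theta_j^{(\mu)}$ is given by \eqref{e-Theta}. As the one exception, we take $S_0=Q_0$. The difference $\widehat Q_0-Q_0=O(u)$ is absorbed in the errors of the products involving $S_0$. Let
\begin{equation}\label{e-eps}
\varepsilon=c_0u\kappa\omega^2,\qquad \omega=1\ \text{ if } m=1,\qquad \omega=\sqrt\kappa\ \text{ if } m>1,
\end{equation}
where $c_0$ is a sufficiently large constant depending only on $n$. The constants hidden in $\lesssim$ do not depend on $c_0$. All our estimates are invariant under scaling of $A$, so in the proofs we take $\lambda_1=1$ and $\lambda_n=\kappa$.

\begin{lemma}\label{l-fp}
If $k\varepsilon\le1/80$ and $0<\mu\le(1-20k\varepsilon)^2\lambda_1$, then the first $k$ steps run to completion and each has accuracy $\varepsilon$.
\end{lemma}

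\begin{proof}
Consider step $j\le k$. By induction and Proposition~\ref{p-step}, the triple $(Q,S,\Lambda)$ has property $P(20(j-1)\varepsilon)$. Note that $u\kappa\omega^2\le1/c_0$ is as small as we wish.

We start with $\Delta$. Let $\Gamma=S^TAS$. By \eqref{e-c1}, $\frac9{16}I\preceq\Gamma\preceq\frac94\kappa I$, so the condition number of $\Gamma$ is at most $4\omega^2$. Also $\|S\|^2\le\|\Gamma\|$. The matrix to be factorized is thus $\Gamma+O(u\kappa\|\Gamma\|)$, and $u\kappa\|\Gamma\|\le4u\kappa\omega^2\lambda_{\min}(\Gamma)$. Hence the factorization succeeds and $\frac12\Gamma\preceq\Delta\preceq2\Gamma$. With $d=\|\Delta\|^{1/2}$ and $p=\|\Pi\|^{1/2}$ we have
\[
\begin{gathered}
d\lesssim\sqrt\kappa,\qquad p\lesssim1,\qquad 1\le dp\lesssim\omega,\qquad \|S\|\lesssim d,\\
\|A^{1/2}S\Pi^{1/2}\|\le\sqrt2,\qquad \Delta=\Gamma+O(u\kappa d^2).
\end{gathered}
\]
In particular $1\lesssim\sqrt\kappa\,p$.

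Next we verify \eqref{e-a}. From $Z=AS+O(u\kappa d)$ we get $\|Z\|\lesssim\sqrt\kappa\,d$ and $\|Z\Pi\|\lesssim\sqrt\kappa\,p$. The computed value $\widehat W$ of $Z\Pi$ satisfies $\widehat W\Delta=Z+O(ud^2\|\widehat W\|)$. Since $ud^2p^2$ is small, $\|\widehat W\|\lesssim\sqrt\kappa\,p$. The QR factorization of $\mathrm{fl}(\widehat Q-\widehat W)$ then gives
\[
\|\Psi\|\lesssim\sqrt\kappa\,p,\qquad W=\widehat W+O(u\sqrt\kappa\,p),\qquad W\Delta=Z+O(u\sqrt\kappa\,pd^2).
\]
Consequently $G\Delta=W\Delta-AS=O(u\kappa d)$, and
\[
\|A^{-1/2}G\Pi^{-1/2}\|\le\|G\Delta\|\,p\lesssim u\kappa\omega,\qquad
\sqrt\kappa\,\|F\|\lesssim u\sqrt\kappa\,(1+\|S\|\|\Psi\|)\lesssim u\kappa\omega .
\]
For $m>1$ we write $E\Delta=(\Delta-\Gamma)-S^TG\Delta=O(u\kappa d^2)$, which gives $\|E\Pi^{-1/2}\|\lesssim u\kappa d^2p\lesssim u\kappa^2$. For $m=1$ no symmetrization takes place, so $\Delta=S^TZ+O(u\|S\|\|Z\|)$. Since $dp=1$ in this case,
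\[
E\Delta=(\Delta-S^TZ)+S^T(Z-W\Delta)=O(u\sqrt\kappa\,d^2),
\]
and $\|E\Pi^{-1/2}\|\lesssim u\sqrt\kappa\,d\lesssim u\kappa$. Thus \eqref{e-a} holds if $c_0$ is large enough.

It remains to verify \eqref{e-b}. The first part of Proposition~\ref{p-step} is now available, and it gives $\Omega\succeq\Psi^T\Psi+3\varepsilon\Pi$. Also $\|\Omega\|\lesssim\kappa p^2$. The matrix $J$ of the previous step has norm at most $1$, because $\Lambda\succeq0$. So the errors in forming $\Lambda$, $\mu\Pi$ and $\Psi^T\Psi$ are $O(u)$, $O(ud^2p^4)$ and $O(u\kappa p^2)$. All three are $O(u\kappa p^2)$, and
\[
u\kappa p^2\lesssim u\kappa\omega^2d^{-2}=(\varepsilon/c_0)\,\lambda_{\min}(\Pi).
\]
For large $c_0$ the second Cholesky factorization therefore succeeds, and
\[
LL^T=\Omega+H_1,\qquad |s^TH_1s|\le\tfrac12\varepsilon\|s\|_\Pi^2 .
\]
In particular $LL^T\succeq\Psi^T\Psi+2\varepsilon\Pi$. This implies $\|L^{-1}\Psi^T\|\le1$ and
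\[
(u\|L\|\|L^{-1}\|)^2\lesssim u^2\kappa p^2d^2/\varepsilon\lesssim u/c_0 .
\]
Hence $\|J\|\lesssim1$, and $H_2=LJ-\Psi^T=O(u\sqrt\kappa\,p)$. It follows that
\[
2|s^TH_2z|\lesssim u\sqrt\kappa\,pd\,\|s\|_\Pi\|z\|\lesssim u\kappa\omega\bigl(\|s\|_\Pi^2+\|z\|^2/\kappa\bigr).
\]
So $h(s,z)=s^TH_1s-2s^TH_2z$ obeys the bound in \eqref{e-b}. The identity
\[
q(s,z)+h(s,z)=\|L^Ts-Jz\|^2+z^T(I-J^TJ)z
\]
proves the rest of \eqref{e-b}.
\end{proof}

\smallskip

Inequality \eqref{e-main} thus holds for the computed matrices. We finally turn it into a bound in terms of $\Theta_k^{(\mu)}$, which does not require the true residual. Let $x^{(i)}$ and $x_j^{(i)}$ be the columns of $X$ and $X_j$, and let
\[
\chi_i=\max\bigl\{\|x^{(i)}\|_A,\ \|x_0^{(i)}\|_A,\dots,\|x_k^{(i)}\|_A\bigr\}.
\]

\begin{theorem}\label{t-fp}
Let $\varepsilon$ be given by \eqref{e-eps}. Assume that $k\ge1$, $k\varepsilon\le1/80$ and $0<\mu\le\nu_k=(1-20k\varepsilon)^2\lambda_1$. Then $k$ steps of \eqref{e-alg} and \eqref{e-Lam} run to completion in floating point arithmetic, and for every $\alpha\in\mathbb R^m$
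\begin{equation}\label{e-fp}
\|(X-X_k)\alpha\|_A\le\Bigl(\frac{\mu}{\nu_k}\,\alpha^T\Theta_k^{(\mu)}\alpha\Bigr)^{1/2}+26k\varepsilon\sum_{i=1}^m|\alpha_i|\chi_i .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{l-fp}, all steps are completed and Proposition~\ref{p-step} applies to each of them. Fix a column and drop its index. Let $b$, $x_j$, $\varphi_j$ be the corresponding columns of $B$, $X_j$, $\Phi_j$. For one step write
\[
x_j=x_{j-1}+S\Pi\varphi+f,\qquad \varphi_j=\Psi\varphi+e,\qquad \varphi=\varphi_{j-1},\qquad \tau=\|\varphi\|_\Pi .
\]
In the notation of the preceding proof, $\|e\|\lesssim u\|\Psi\|d\tau\lesssim u\sqrt\kappa\,\omega\tau$. The computed value $w$ of $\Pi\varphi$ satisfies $(\Delta+O(ud^2))w=\varphi$. Hence $\|w\|\lesssim p\tau$ and $\|S(w-\Pi\varphi)\|_A\lesssim ud^2p^2\tau\lesssim u\omega^2\tau$. The product $Sw$ and the final addition contribute errors of $A$-norm $\lesssim u\sqrt\kappa\,(\omega\tau+\chi)$. For large $c_0$ we therefore have
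\[
\|e\|\le\frac{\varepsilon\tau}{3\sqrt\kappa},\qquad \|f\|_A\le\varepsilon(\tau+\chi).
\]
From $\tau/\sqrt2\le\|S\Pi\varphi\|_A\le2\chi+\varepsilon(\tau+\chi)$ we conclude that $\tau\le3\chi$.

Consider the residual gap $g_j=b-Ax_j-Q_j\varphi_j$. Initially $\|g_0\|\lesssim u(\|b\|+\kappa\|x_0\|)\lesssim u\kappa\chi$, so $\|g_0\|_{A^{-1}}\le\varepsilon\chi$. Further,
\[
g_j-g_{j-1}=G\varphi-Af-Q_+e .
\]
The three terms have $A^{-1}$-norms at most $3\varepsilon\chi$, $4\varepsilon\chi$ and $\varepsilon\chi$. Hence
\begin{equation}\label{e-gap}
\|g_k\|_{A^{-1}}\le9k\varepsilon\chi .
\end{equation}

Next consider $y_j=N_j\varphi_j$. We have $y_0=0$ and, by Lemma~\ref{l-N},
\[
y_j=\Psi(y_{j-1}+E\varphi)+F^TQ_+\Psi\varphi+N_+e .
\]
By \eqref{e-a} and \eqref{e-s1}, $\|E\varphi\|\le\varepsilon\tau$ and $\|F^TQ_+\Psi\varphi\|\le\frac32\varepsilon\tau$. By \eqref{e-c1}, $\|N_+\|\le1+\frac32\sqrt\kappa$, so $\|N_+e\|\le\varepsilon\tau$. Using \eqref{e-s2} and $\Lambda,\Lambda_+\preceq I$ we obtain
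\[
\|y_j\|_{\Lambda_j}\le(1+3\varepsilon)\bigl(\|y_{j-1}\|_{\Lambda_{j-1}}+\tfrac{21}2\varepsilon\chi\bigr).
\]
As $(1+3\varepsilon)^k\le\exp(3/80)$, it follows that
\begin{equation}\label{e-y}
\|y_k\|_{\Lambda_k}\le11k\varepsilon\chi .
\end{equation}

We now restore the column index. Applying \eqref{e-main} to the vector $Q_k\Phi_k\alpha$ gives
\[
\sqrt{\nu_k}\,\|Q_k\Phi_k\alpha\|_{A^{-1}}\le\|(I+N_k)\Phi_k\alpha\|_{\Lambda_k}
\le\bigl(\mu\,\alpha^T\Theta_k^{(\mu)}\alpha\bigr)^{1/2}+\sum_i|\alpha_i|\,\|y_k^{(i)}\|_{\Lambda_k}.
\]
Moreover $A(X-X_k)\alpha=Q_k\Phi_k\alpha+\sum_i\alpha_ig_k^{(i)}$ and $\nu_k^{-1/2}\le4/3$. Together with \eqref{e-gap} and \eqref{e-y}, this proves \eqref{e-fp}.
\end{proof}

\smallskip

The theorem gives a rigorous form of the observation made in \cite{MT}. Let $0<\theta<1$ and $\mu\le(1-\theta)^2\nu_k$. By \eqref{e-fp},
\[
\alpha^T(\Theta_k^{(\mu)}-\mathfrak E_k)\alpha>0\quad\text{whenever}\quad
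\|(X-X_k)\alpha\|_A>\frac{26k\varepsilon}{\theta}\sum_i|\alpha_i|\chi_i .
\]
The final evaluation of the diagonal of $\Theta_k^{(\mu)}$ has relative error $O(u\kappa)$, because $\Lambda_k\succeq I/(4\kappa)$ by \eqref{e-c1}. The factor $\mu/\nu_k$ absorbs this error if $\mu\le(1-\varepsilon)\nu_k$.

For $m=1$ the theorem also covers the Hestenes-Stiefel form of CG combined with \eqref{e-Lam}. Let $r_j\ne0$ and $p_j$ be its computed residuals and directions. Take $\Phi_j=\|r_j\|$, $Q_j=r_j/\Phi_j$, $S_j=p_j/\Phi_j$ and $\Psi_j=\Phi_j/\Phi_{j-1}$, and let $\Pi_j$ be the computed step length. With $Z$ the scaled matrix-vector product, we have
\[
\Delta=S^TZ+O(u\|S\|\|Z\|),\quad W=Z\Pi+O(u+u\|Z\Pi\|),\quad F=O(u+u\|S\|\Psi),
\]
and $\Psi$ is available with relative error $O(u)$. These are the local estimates from which both proofs proceed.

\section{An example}
\label{s-ex}

The following exact computation shows that orthogonality is not available in Theorem~\ref{t-exact}, and that the bound can be attained after it has been lost. Let
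\[
A=\begin{pmatrix}2&0&0&0\\0&2&-1&0\\0&-1&2&-1\\0&0&-1&2\end{pmatrix},\qquad B=Q_0=(e_1,e_2),\qquad X_0=0,
\]
so that $\lambda_1=2-\sqrt2$. The first system is solved in one step, and $R_1=(0,e_3/2)$. An admissible QR factorization is $Q_1=((e_2+e_4)/\sqrt2,\ e_3)$, $\Psi_1=\mathrm{diag}(0,1/2)$. It leads to
\[
S_1^TAS_1=\begin{pmatrix}2&-1/\sqrt2\\-1/\sqrt2&3/2\end{pmatrix},\qquad
R_2=\Bigl(0,\ \frac{-2e_2+e_3+2e_4}{10}\Bigr).
\]
The cosines of the angles between the second column of $R_2$ and those of $R_0$ and $R_1$ are $-2/3$ and $1/3$. The matrix that is inverted in the recurrence of \cite{MT} is singular for $k=2$. On the other hand, \eqref{e-Lam} gives
\[
\mathfrak E_2=\mathrm{diag}\bigl(0,\tfrac1{20}\bigr),\qquad
\Theta_2^{(1/2)}=\mathrm{diag}\bigl(0,\tfrac{19}{260}\bigr),\qquad
\Theta_2^{(\lambda_1)}=\mathrm{diag}\bigl(0,\tfrac1{20}\bigr).
\]

\section{Conclusion}

The block Gauss-Radau bound for DR-BCG requires neither full rank, nor termination, nor orthogonality between blocks. It follows from inequality \eqref{e-main}, in which the local errors of the steps simply add up. In floating point arithmetic, this gives an upper bound on the true error of each system down to a level of first order in the unit roundoff.

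The factors $k\kappa^2$ and $k\kappa$ in Theorem~\ref{t-fp} are worst-case estimates, and we do not claim that they are optimal. The level reached in a particular computation may be much lower. For $m>1$, our rounding error analysis concerns DR-BCG only. Classical BCG falls under Theorem~\ref{t-main} after its residuals are normalized, but its local errors then depend on the conditioning of the residual blocks.

\end{document}
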